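# On the termination of Levin's algorithm for maximum rank one underapproximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin (1985) gave an algorithm for the maximum rank one underapproximation of a positive table and conjectured that it always stops at a global maximum. The algorithm cycles through a list of the subsets of columns. We show that, in exact arithmetic and with the list in binary order, it runs forever on some tables of positive integer counts. Whether it stops is in fact undecidable, even for tables of one fixed size whose counts have the form $2^a3^b$.

We also find the exact arithmetic boundary of this failure near independence, for odds ratios generated by two numbers $\beta_1,\beta_2>1$. Tables with an infinite run accumulate at some independence table with nondegenerate margins if and only if $\log\beta_2/\log\beta_1$ is irrational and is not a Liouville number.

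---

**Given:** An $I\times J$ table $P$ of positive probabilities. A table of counts is identified with its table of proportions. A *rank one underapproximation* is a pair of positive vectors $R,S$ with $R_iS_j\le p_{ij}$ in every cell. Its weight is $\pi=(\sum R_i)(\sum S_j)$, and the largest weight is $\pi^*$. We write $R(A)=\sum_{i\in A}R_i$, and likewise for other vectors.

**Problem:** Determine whether Levin's algorithm for $\pi^*$ must stop.

Levin (1985) solved the $2\times J$ case explicitly and conjectured finite termination at a global maximum in general. The number $1-\pi^*$ later became the mixture index of fit for independence (Rudas, Clogg and Lindsay, 1994). Related optimization problems are studied by Gillis and Glineur (2009) and Pearson and Lladser (2020). I know of no earlier work on the termination conjecture.

The closest results concern network flows. The Ford–Fulkerson method can run forever if the capacities are irrational and the augmenting paths are suitably chosen (Zwick, 1995). Backman (2014) gives infinite runs of a chip-firing process. Backman and Huynh (2015) simulate Euclid's algorithm by augmenting paths and, dually, by reversals of cuts. All these processes stop on rational data.

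Levin's algorithm is multiplicative, so integer counts already supply incommensurable numbers such as $\log2$ and $\log3$. That alone does not give an infinite run. The order of the moves is prescribed and every move is tried in every sweep. As Theorem 2 shows, near a nondegenerate independence table this forces termination for some incommensurable pairs. Theorem 1 produces infinite runs for all the others, including $\log 2$ and $\log 3$.

**Algorithm.** We restate Levin's procedure. A cell is *active* if $R_iS_j=p_{ij}$. Fix a list of the $K=2^J-1$ nonempty sets of columns. There is one *run* for each column, as follows.

[0] Take $R$ proportional to that column and put $S_j=\min_i p_{ij}/R_i$. Let $B$ be the first set in the list.

[1] Let $A=A(B)$ consist of the rows having an active cell in $B$. If $A$ contains every row, *reject* $B$. Otherwise put
$$m=\min_{i\notin A,\ j\in B}\frac{p_{ij}}{R_iS_j},\qquad \rho=\frac{R(A)}{R(A^c)},\qquad \sigma=\frac{S(B)}{S(B^c)}.$$
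*Accept* $B$ if $m\sigma>\rho$, and reject it otherwise.

[2] On acceptance, divide $R_i$ by $m$ for $i\in A$, recompute $S_j=\min_i p_{ij}/R_i$, and return to [1] with the same $B$. This is a *step* of length $\mu=\log m>0$.

[3] On rejection, stop if this is the $K$th consecutive rejection. Otherwise return to [1] with the cyclically next set.

[nb: Levin also rescales $R$ to have sum one, which affects none of the tests.]

The algorithm stops if all $J$ runs stop. Levin does not specify the list. The *binary* list orders the sets by increasing $\sum_{j\in B}2^j$. Two other natural lists are treated in Remark 1.

**Formulation in logarithms:** For fixed positive vectors $r,s$, write
$$p_{ij}=r_is_je^{\ell_{ij}},\qquad R_i=r_ie^{x_i},\qquad S_j=s_je^{y_j}.$$
The *slack* of a cell is $\ell_{ij}-x_i-y_j\ge0$. A step subtracts $\mu$ from $x_i$ on $A$ and adds $\mu$ to $y_j$ on $B$. Every other $y_j$ increases by an amount in $[0,\mu]$.

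Call an underapproximation a *state* if every row and column has an active cell. All iterates are states. Indeed, at the start a whole column is active. During a step, rows in $A$ keep their active cells in $B$, and the other rows keep all their active cells. A step also enlarges $A(B)$ strictly, so a set is accepted at most $I$ times in succession.

Call positive probability vectors $(r,s)$ *nondegenerate* if $s(B)\ne r(A)$ for every set $A$ of rows and every nonempty proper set $B$ of columns. Almost every pair is nondegenerate.

**Lemma 1.** *If $(r,s)$ is nondegenerate, there are a neighbourhood $\mathcal N$ of the table $rs'$ and a number $\gamma>0$ with the following property. For $P\in\mathcal N$ and in every state, $B$ is accepted if and only if $s(B)>r(A(B))$, and a step of length $\mu$ raises $\log\pi$ by at least $\gamma\mu$.*

*Proof.* Suppose $|\ell_{ij}|\le\eta$. In a state, $x_i=\min_j(\ell_{ij}-y_j)$ and $y_j=\min_i(\ell_{ij}-x_i)$. Hence the coordinates of $x$ differ by at most $2\eta$, as do those of $y$, and all slacks are at most $4\eta$. As $\eta\to0$, the normalized vectors $R,S$ tend to $r,s$ and $m$ tends to 1, uniformly over states. Nondegeneracy now gives the criterion.

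After a step, $\log\pi$ is at least the value at $t=\mu$ of
$$\log\big(S(B)e^t+S(B^c)\big)+\log\big(R(A)e^{-t}+R(A^c)\big).$$
This function is convex. Its derivative at 0 tends uniformly to $s(B)-r(A)>0$, which takes only finitely many values. This proves the lemma.

**Arithmetic of the odds ratios:** Fix real numbers $\beta_1,\beta_2>1$ and put
$$\Gamma=\mathbb Z\log\beta_1+\mathbb Z\log\beta_2,\qquad \alpha=\log\beta_2/\log\beta_1 .$$
A table is *over* $\Gamma$ if all its log odds ratios lie in $\Gamma$. When $\alpha$ is irrational, the *height* $h(a)$ of $a\in\Gamma$ is the larger absolute value of its two coefficients.

An irrational $\alpha$ is a *Liouville number* if, for every $\omega$, infinitely many reduced fractions $p/q$ satisfy $|q\alpha-p|<q^{-\omega}$. If $\alpha$ is irrational and not Liouville, there is therefore a $\kappa$ with
$$|a|\ge(2h(a))^{-\kappa}\qquad(0\ne a\in\Gamma).\tag{1}$$
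The theory of linear forms in logarithms gives (1) for $\beta_1=2$, $\beta_2=3$ (Baker, 1975, Theorem 3.1; see also Bugeaud, 2015).

**Principle of the construction:**

(a) Near independence, the algorithm can be made to move weighted nodes of a graph up and down (Lemma 2).

(b) In binary order, such moves can iterate any piecewise linear integer map, provided the state shrinks by a fixed factor at *every* iteration (Lemmas 3 and 4).

(c) Euclid's algorithm does not meet this requirement, since it stalls at large partial quotients. Under (1), however, a suitable version shrinks exponentially in the long run (Lemma 5).

(d) We use its small remainders to build large Fibonacci pairs in advance. Unwinding these pairs makes the state shrink at every iteration and leaves time to run a counter machine (Lemma 6).

## Tables on which the algorithm does not stop

**Theorem 1.** *Let the list be binary.*

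*(a) If $\alpha$ is irrational and not Liouville, there is a nondegenerate pair $(r,s)$, with $I\ge J$, such that every neighbourhood of $rs'$ contains a table over $\Gamma$ whose first run never stops.*

*(b) There are fixed $I\ge J$ for which it is undecidable whether the algorithm stops on a given $I\times J$ table of positive integers of the form $2^a3^b$. In particular, it fails to stop on some such table.*

*Proof.* A *game* is a directed graph on nodes $1,\dots,n$, where $n\ge2$, together with real *forces* $g_j$ of sum zero. We require that $g(B)\ne0$ for every nonempty proper set $B$, and that some arc leaves every set with $g(B)>0$.

A *position* is a vector $y$ with $y_u\le y_v$ for every arc $(u,v)$. Its *spread* is $\max y-\min y$. A *sweep* takes the sets of nodes in binary order and raises each set of positive force as far as the inequalities permit. A set is *blocked* if an arc leaving it holds with equality. The *play* from a position consists of repeated sweeps, and it is *finite* if the position eventually stays fixed.

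**Lemma 2.** *Fix a game and let $\alpha$ be irrational. There is a nondegenerate pair $(r,s)$, with $I\ge J=n+1$, such that each neighbourhood of $rs'$ admits a $\lambda>0$ with the following property.*

*If the play from a position $y^0\in\Gamma^n$ always has spread at most $\lambda/2$, then the neighbourhood contains a table, with entries proportional to elements of $\exp\Gamma$, whose first run stops if and only if the play is finite. All its other runs stop.*

*Proof.* Add a loop at each node. The rows of the table are the arcs. Its columns are the nodes together with a first column numbered 0. Since some arc is not a loop, $I\ge n+1$. Let $d_j\ge1$ be the number of arcs with head $j$.

Choose $\varepsilon,s_0>0$ so that $s_0<|\varepsilon g(B)|\le\frac12$ for all nonempty proper sets $B$ of nodes. Omitting a common factor $1/I$, put
$$r_i=1,\qquad s_j=d_j+\varepsilon g_j\quad(1\le j<n),\qquad s_n=d_n+\varepsilon g_n-s_0 .$$
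These numbers are positive. For every such $B$,
$$s(B),\ s(B\cup\{0\})\in\begin{cases}(d(B),\,d(B)+1)&\text{if }g(B)>0,\\ (d(B)-1,\,d(B))&\text{if }g(B)<0.\end{cases}\tag{2}$$
The remaining proper partial sums are $s_0$ and $I-s_0$. None of these sums is an integer, so $(r,s)$ is nondegenerate.

The group $\Gamma$ is dense. Choose $\tilde s_j\in\exp\Gamma$ close to $s_j$ and a small positive $\lambda\in\Gamma$. Translate $y^0$ so that $y^0_n=0$. In row $i=(u,v)$ put $p_{ij}=\tilde s_je^{\ell_{ij}}$, where
$$\ell_{i0}=-y_v^0,\qquad \ell_{iu}=\ell_{iv}=0,\qquad \ell_{ij}=\lambda\ \text{ for all other }j.\tag{3}$$
We can make these choices, independently of $y^0$, so that the normalized table lies in both $\mathcal N$ and the given neighbourhood. Then $B$ is accepted exactly when $s(B)>|A(B)|$. We use logarithmic coordinates relative to $r,\tilde s$.

No run accepts a set containing column 0. The set $\{0\}$ is rejected because $s_0<1$, and the set of all columns is always rejected. Any other set $B\cup\{0\}$ is tried immediately after $B$ has been rejected. It has at least as many active rows as $B$, so it is rejected by (2).

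Consider a run starting from a node column. Initially all $x_i$ lie in $\lambda\mathbb Z$. All slacks in node columns, and hence all step lengths, remain in $\lambda\mathbb Z$. The differences between the $x_i$ are bounded, so there are finitely many states up to scale. Since $\pi$ increases strictly, the run stops.

In the run from column 0, we claim that $x_{(u,v)}=-y_v$, where $y$ is the current position of the play. This holds initially. Whenever it holds, $\min_i(\ell_{ij}-x_i)=y_j$ for each node $j$. In row $(u,v)$, the slack is 0 in column $v$, is $y_v-y_u\le\lambda/2$ in column $u$, and is at least $\lambda/2$ in the other node columns.

Thus $A(B)$ consists of the $d(B)$ arcs with head in $B$ and the arcs that block $B$. By (2), $B$ is accepted exactly when it has positive force and is not blocked. The step length is the least $y_v-y_u$ over arcs leaving $B$. This is the move of the game, and it preserves the claim. Finally, $K$ consecutive rejections occur exactly when no further move is possible. This proves the lemma.

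We next make a game compute. A *program* has inputs $\xi_0,\dots,\xi_d$ and instructions
$$c_t=(b_t-a_t)^+\qquad(t=1,\dots,T),$$
where each operand is 0, an input, or an earlier result. Its first $d+1$ instructions are the copies $c_{i+1}=(\xi_i-0)^+$. Its outputs are $\xi_i'=c_{o(i)}$, with $o(i)>d+1$. An orbit $\xi,\xi',\xi'',\dots$ is *admissible* if every consecutive pair satisfies
$$0\le\xi_i'\le\xi_i\le\xi_0,\qquad (2T+1)\xi_0'\le\xi_0.\tag{4}$$

**Lemma 3.** *For each program there is a game with the following property. For each $\xi$ with an admissible orbit there is a position $\Pi(\xi)$, with coordinates in the group generated by the $\xi_i$, whose play has spread at most $2\xi_0$ and is finite if and only if the orbit reaches 0.*

*Proof.* From the lowest binary digit to the highest, the nodes are
$$X_0,\dots,X_d,\ \ Y_1,\ Z,\ Y_2,\dots,Y_T,\ \ W,\ \ N_T,M_T,L_T,\ \dots,\ N_1,M_1,L_1,\ \ O.$$
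The *depth* of $v$ is $y_O-y_v$. We say that $v$ *rests on* $u$ if $(u,v)$ is an arc, and that the two *touch* if their depths also agree. The *holder* of an operand is $O$ for 0, $X_i$ for $\xi_i$, and $N_t$ for $c_t$. The arcs are these:

- $Z$ rests on $O$, and $O$ rests on every other node except $Z$.
- $L_t$ rests on the holders of $a_t$ and $b_t$, $M_t$ rests on the holder of $b_t$, and $N_t$ rests on $Y_t$.
- $Y_1$ rests on $X_0$, and $Y_{o(i)}$ rests on $X_i$.

The forces are as follows, with that of $O$ chosen to make the sum zero.

| node | $L_t,\ Y_t$ | $M_t$ | $N_t,\ W$ | $X_i$ | $Z$ |
|---|---|---|---|---|---|
| force | $3T+t$ | $6T-t$ | $9T$ | $9T+1$ | $-9T-\frac12$ |

No nonempty proper set has force zero. A set of positive force either omits $O$ and has an arc to $O$, or contains $O$ and omits $Z$. So this is a game.

The first half of a sweep raises sets that omit $O$. They come in groups according to their highest digit $v$, and the group of $v$ begins with $\{v\}$.

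The second half raises sets that contain $O$. In terms of depths, it lowers their complements, in decreasing binary order. The eligible complements are the sets $E\cup\{Z\}$, where $E$ omits $O$ and $Z$ and $g(E)\le9T$. Such an $E$ has at most two members and contains no $X_i$.

In $\Pi(\xi)$, give $X_i$ depth $\xi_i$, give $Y_t$ depth $c_t(\xi)$, and give every other node depth 0. We show that two sweeps turn $\Pi(\xi)$ into $\Pi(\xi')$.

*First sweep, first half.* The node $X_0$ is blocked by $Y_1$. Each other $X_i$ rises until it touches $Y_{o(i)}$, which then blocks the rest of its group. Next $Y_1$ rises to depth 0, and $O$ blocks the rest of its group.

The set $\{Z\}$ has negative force. The set $\{Z,X_0\}$ has force $\frac12$ and rises by $\xi_0-\xi_0'$, until $X_0$ touches $Y_{o(0)}$. Every $X_i$, and also $Y_1$, now touches a node with a higher digit than $Z$. Hence the rest of this group is blocked.

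In each later group, the highest node rises to depth 0 or is already there, and $O$ blocks the remaining sets. At the end, $X_i$ has depth $\xi_i'$, the node $Z$ is at height $\xi_0-\xi_0'\ge2T\xi_0'$ above $O$, and all other depths are 0.

*First sweep, second half.* Let $a_t,b_t,c_t\in[0,\xi_0']$ now denote the values on input $\xi'$. Group the eligible $E$ by their highest digit. The groups occur in the order $L_1,M_1,N_1,L_2,\dots$. Inductively, when the group of $L_t$ begins, the holders of $a_t$ and $b_t$ have the correct depths and belong to no remaining eligible set. Then:

1. The first eligible $E$ in the group of $L_t$ is $\{L_t,M_t\}$. It descends by $\min(a_t,b_t)$. Then $L_t$ touches a holder, which blocks the rest of the group.
2. The eligible $E$ in the group of $M_t$ are $\{M_t,Y_k\}$ for $k\le t$, and $\{M_t\}$. The first is $\{M_t,Y_t\}$. It descends by $b_t-\min(a_t,b_t)=c_t$, after which the holder of $b_t$ blocks the group. No $X_i$ stops $Y_t$ sooner, because $c_1=\xi_0'$ and $c_{o(i)}=\xi_i''\le\xi_i'$.
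3. The only eligible $E$ in the group of $N_t$ is $\{N_t\}$. It descends to depth $c_t$.

The node $Z$ accompanies these moves and descends by $b_t+c_t\le2\xi_0'$ per instruction. It therefore never cuts a move short. Finally $W$ and $Z$ descend until $Z$ touches $O$, which blocks all remaining eligible sets.

*Second sweep.* Each $X_i$ touches $M_{i+1}$, and each $Y_t$ touches $N_t$. So nothing moves in the groups of the $X_i$, the $Y_t$ or $Z$. The nodes $W,N_T,M_T,L_T,\dots,L_1$ then rise singly to depth 0, since whatever rests on each is already there. In the second half, $Z$ touches $O$ and nothing moves. The position is now $\Pi(\xi')$.

All depths stay in $[-\xi_0,\xi_0]$. If $\xi\ne0$, the node $X_0$ moves in the first sweep. In $\Pi(0)$ nothing moves. This proves the lemma.

Call a map *PL* if its coordinates are built from the variables by addition, subtraction and taking positive parts. Minima, absolute values and the maximum norm $\|\cdot\|$ are PL. A PL map is positively homogeneous, preserves $\Gamma$, and multiplies the largest height of a coordinate by at most a constant. Call an orbit $w_0,w_1,\dots$ *steady* if $w_t\ge0$ and $\|w_{t+1}\|\le\frac23\|w_t\|$ for all $t$.

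**Lemma 4.** *For each PL map $\Phi$ there are a game and a constant $Q$ with the following property. Each steady orbit with coordinates in $\Gamma$ determines a position with coordinates in $\Gamma$ whose play has spread at most $2Q\|w_0\|$ and is finite if and only if the orbit reaches 0.*

*Proof.* Represent signed intermediate values as differences of nonnegative ones. Along a steady orbit, $\Phi(w)$ and $\|w\|$ can then be computed by fixed sequences of additions and operations $(b-a)^+$. All values are at most $Q\|w\|$, for some integer $Q\ge2$. Encode $w=(w^1,w^2,\dots)$ as
$$\xi=(Q\|w\|,\ \|w\|,\ \|w\|+w^1,\ \|w\|+w^2,\dots).$$
Consider the computation that copies its inputs, decodes $w$, applies $\Phi$ exactly $N$ times, and encodes the result. All its values are at most $\xi_0$. So each addition can be replaced by three instructions, using
$$a+b=\big(\xi_0-((\xi_0-a)^+-b)^+\big)^+.$$
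This gives a program of length $T=O(N)$. Choose $N$ with $(3/2)^N\ge2T+1$. Then the second condition in (4) holds. So does the first, since for $i\ge1$ we have $\xi_i'\le2\|\Phi^N(w)\|\le\|w\|\le\xi_i\le\xi_0$. Lemma 3 now proves the lemma.

To construct steady orbits we use the PL switch
$$\operatorname{sel}(f;a,b)=\min(a^+,f)+(b-f)^+\qquad(f,b\ge0),$$
applied to vectors coordinatewise. It equals $b$ when $f=0$. If $a\ge0$, it lies between $a$ and $b$, and it equals $a$ when $f\ge\max(a,b)$. The Fibonacci numbers are $F_0=0$, $F_1=F_2=1$, and so on.

**Lemma 5.** *Assume that $\alpha$ is irrational and (1) holds. Some PL map $\Psi$ has a nonnegative orbit $z_t$, with coordinates in $\Gamma$, such that*
$$e^{-Ct}\le\|z_t\|\le e^{-ct}$$
*for constants $C\ge c>0$ and all large $t$.*

*Proof.* Choose positive incommensurable $b_0,b_1\in\Gamma$ with $b_1\le b_0/2$. Let $b_{j+1}$ be the distance from $b_{j-1}$ to $b_j\mathbb Z$, so that $0<b_{j+1}\le b_j/2$. We compute these remainders using Fibonacci multiples, an idea of Floyd and Knuth (1990). Start the following procedure on line 1 with $\zeta=(a,U,V)=(b_0,b_1,b_1)$.

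| line | test $\Delta$ | if $\Delta>0$ | if $\Delta<0$ |
|---|---|---|---|
| 1 | $a-U$ | $\zeta\leftarrow(a,U+V,U)$; stay | keep $\zeta$; go to 2 |
| 2 | $4U-5V$ | $\zeta\leftarrow(\lvert a-V\rvert,V,U-V)$; stay | $\zeta\leftarrow(U,e,e)$ with $e=\min(a,U-a)$; go to 1 |

Round $j$ begins at $(b_{j-1},b_j,b_j)$. Throughout it, $(U,V)=b_j(F_{k+1},F_k)$ for some $k\ge1$. Line 1 increases $k$ until $U>a$. Line 2 decreases $k$ to 1 while keeping $0<a\le U$ and $a\equiv\pm b_{j-1}\pmod{b_j}$. So the round ends at $(b_j,b_{j+1},b_{j+1})$. No test vanishes, and each instruction changes $\|\zeta\|$ by a factor between $\frac12$ and 2.

Charge an instruction $1+\log^+(\|\zeta\|/|\Delta|)$. Round $j$ has $O(\log(b_{j-1}/b_j))$ instructions. Their charges are bounded, except for at most three on line 1 having $U>a/2$. For those, $|\Delta|\ge b_{j+1}$ and $\|\zeta\|\le2b_{j-1}$. Hence round $j$ costs $O(\log(b_{j-1}/b_{j+1}))$, and the first $j$ rounds cost
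$$O(\log(b_0/b_{j+1})).\tag{5}$$

This procedure is discontinuous, whereas PL maps are continuous. We remove its branches by a handshake of the kind used in asynchronous circuits (Muller and Bartky, 1959).

Give each line a *test* stage. Give each of its two branches a chain of three stages, *compute*, *pause* and *commit*, leading to the test stage of the line executed next. The variables of $\Psi$ are $\zeta$, a second triple $\zeta'$, and a token $\tau_v$ for each stage $v$.

The threshold $\theta_v$ is $2\|\zeta\|$ at test and compute stages, and $2\|\zeta'\|$ at the others. Stage $v$ sends its successor the signal $(\tau_v-\theta_v)^+$. A test stage instead sends $\min\{(\tau_v-\theta_v)^+,(\pm\Delta(\zeta))^+\}$ along its branch of sign $\pm$. Let $e_v$ be the total signal entering $v$, and let $\varphi_v$ be the assignment belonging to a compute stage $v$. The map $\Psi$ makes the simultaneous updates
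$$\tau_v\leftarrow\Big(\min\{2\tau_v+e_v,\,2\theta_v\}-4\sum_{v\to v'}\tau_{v'}\Big)^+,$$
$$\zeta'\leftarrow\sum_{v\text{ compute}}\min(\varphi_v(\zeta)^+,\tau_v)+\Big(\zeta'-\sum_{v\text{ compute}}\tau_v\Big)^+,$$
$$\zeta\leftarrow\operatorname{sel}\Big(\sum_{v\text{ commit}}\tau_v;\ \zeta',\zeta\Big).$$
When at most one compute token is positive, the update of $\zeta'$ is also an instance of $\operatorname{sel}$. Initially $\zeta=\zeta'=(b_0,b_1,b_1)$, the test token of line 1 is twice its threshold, and the other tokens vanish.

On each visit, a stage *fires* when its token first exceeds its threshold. Let $\zeta^0,\zeta^1,\dots$ be the triples produced by the procedure. We claim that the stages fire in the prescribed order. We also claim that when a stage of the instruction $\zeta^k\mapsto\zeta^{k+1}$ fires, only it and the previously fired stage can have positive tokens, and the triples are as follows.

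| firing stage | $\zeta$ | $\zeta'$ |
|---|---|---|
| test | $\zeta^k$ | $\zeta^k$ |
| compute | $\zeta^k$ | between $\zeta^k$ and $\zeta^{k+1}$ |
| pause | $\zeta^k$ | $\zeta^{k+1}$ |
| commit | between $\zeta^k$ and $\zeta^{k+1}$ | $\zeta^{k+1}$ |

Suppose this holds when $v$ fires at time $t$. The previous stage has threshold at most $2\theta_v$, so the term $4\tau_v$ clears its token. If $v$ is a compute or commit stage, its write is completed, because $\tau_v>\max(\|\zeta^k\|,\|\zeta^{k+1}\|)$. At time $t+1$ we have $\tau_v=2\theta_v$, with $\theta_v$ unchanged.

From then until the correct successor $v'$ fires, only $v$ sends a signal, and only $v'$ receives it. A completed write repeats without effect. A write by $v'$ keeps its target between the old and new values. Neither $\theta_v$ nor $\theta_{v'}$ depends on a triple being changed, so both are constant, and they are within a factor 2 of each other.

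The signal at time $t+1$ is $\theta_v$, or $\min(\theta_v,|\Delta|)$ after a test. Once it has received this signal, $\tau_{v'}$ at least doubles at each iteration until $v'$ fires. This establishes the claim. It also shows that each instruction takes at most a constant times its charge in iterations of $\Psi$.

It remains to estimate the norm. We have $b_{j+1}=|b_{j-1}-kb_j|$ with $k+1\le(b_{j-1}/b_j)^2$. By induction, $h(b_{j+1})=O((b_0/b_j)^2)$. Applying (1) twice gives
$$\log(b_0/b_{j+1})=O\big(1+\log(b_0/b_{j-1})\big).$$
By (5), every time $t$ in round $j$ is $O(1+\log(b_0/b_{j-1}))$. Also $\|z_t\|=O(b_{j-1})$ in that round. Together these give the upper bound. Finally, $\|z_t\|$ is a nonzero element of $\Gamma$ of height $e^{O(t)}$, so (1) gives the lower bound. This proves the lemma.

**Lemma 6.** *Under the assumptions of Lemma 5, every counter machine has a PL map $\Phi$ with the following property. For each input there are steady orbits of $\Phi$, with coordinates in $\Gamma$ and arbitrarily small initial norm, that reach 0 if and only if the machine halts on that input.*

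*Proof.* Encode a configuration by a nonnegative integer vector $\chi$, consisting of the counters and one indicator for each nonhalting line. The sum $e(\chi)$ of the indicators is 1 before halting and 0 afterwards.

One machine step is given by a PL map $\Theta$ fixing halted configurations. An increment on a line with indicator $a$ adds $a$ to the counter and passes $a$ to the next line. A conditional decrement of a counter $b$ subtracts $\min(a,b)$ from it, and passes $\min(a,b)$ and $(a-b)^+$ to the two possible next lines.

Take $\Psi,z_t,c,C$ from Lemma 5 and an integer $E\ge2C/c$. Replacing $\Psi$ by an iterate multiplies $c$ and $C$ by the same factor, so we may assume $c\ge2E^2$. *Epoch* $j$ consists of the $n_j=(E-1)E^j$ times $E^j\le t<E^{j+1}$. Put $u_j=\|z_{E^{j-1}}\|$.

For large $j$ and $t\ge E^j$ we have $\|z_t\|/u_j\le\exp(-cE^j+CE^{j-1})\le\exp(-E^{j+2})$. Since $F_{n+1}\le2^n$ and $n_{j+1}<E^{j+2}$, it follows that
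$$F_{n_{j+1}+1}\,\|z_t\|\le u_j/2\qquad(t\ge E^j).\tag{6}$$

Start in a large epoch $j_0$, with $\chi_{j_0}$ the initial configuration and $n_{j_0}>\|\chi_{j_0}\|$. Put $\chi_{j+1}=\Theta(\chi_j)$. Counters grow by at most one per step, so $\|\chi_j\|<n_j$ for all $j\ge j_0$.

Let $H$ be the $E$th iterate of $(U,V)\mapsto(U+V,U)$. The variables of $\Phi$, their intended values at the start of epoch $j$, and two possible updates are listed below. Here $\hat v=\min\{\|\Psi(z)\|,e(k')\}$.

| variable | at time $E^j$ | ordinary update | reset |
|---|---|---|---|
| $z$ | $z_{E^j}$ | $\Psi(z)$ | $\Psi(z)$ |
| $(u,v)$ | $(u_j,u_{j+1})$ | $(u,v)$ | $(v,\hat v)$ |
| $(U,V)$ | $u(F_{n_j+1},F_{n_j})$ | $(V,U-V)$ | $H(U',V')$ |
| $(U',V')$ | $(v,0)$ | $H(U',V')$ | $(\hat v,0)$ |
| $k$ | $u\chi_j$ | $(k-u)^+$ | $\Theta(k')$ |
| $k'$ | $0$ | $k'+\min(k,v)$ | $0$ |

Put $f=(3V-2U)^+$. The map $\Phi$ applies $\operatorname{sel}(f;\text{reset},\text{ordinary update})$ and then replaces each coordinate by its minimum with the new $U$. It does not depend on the input or on $j_0$.

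After $i<n_j$ ordinary updates in epoch $j$,
$$(U,V)=u(F_{n_j-i+1},F_{n_j-i}),\qquad (U',V')=v(F_{Ei+1},F_{Ei}),$$
$$k=u(\chi_j-i)^+,\qquad k'=v\min(\chi_j,i).$$
By (6) and $F_{n+1}\ge n$, every coordinate is at most $U$. So the final minimum has no effect, and the norm is $U$.

For $i<n_j-1$ we have $V\le\frac23U$. Thus $f=0$, the update is ordinary, and the norm is multiplied by at most $\frac23$.

For $i=n_j-1$ we have $U=V=f=u$, $k=0$ and $k'=v\chi_j$. By (6), $f$ is at least every coordinate of both updates. The reset is therefore performed exactly, and it at least halves the norm. If $\chi_j$ has not halted, then $\hat v=\min(u_{j+2},u_{j+1})=u_{j+2}$. Since $En_j=n_{j+1}$, the reset produces the intended state for epoch $j+1$.

If $\chi_j$ has halted, the reset produces the same state with $v=0$. The calculation above applies to one more epoch. At its end $U$ becomes 0, and the final minimum makes every coordinate 0.

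The orbit is thus steady, and it reaches 0 exactly when the machine halts. Its initial norm is at most $u_{j_0-1}/2$, which tends to 0 as $j_0$ grows. This proves the lemma.

We can now finish the proof of the theorem. For (a), apply Lemmas 6, 4 and 2, in that order, to a machine that never halts. The game and the pair $(r,s)$ depend only on $\Phi$. Given a neighbourhood of $rs'$, take $j_0$ so large that $2Q\|w_0\|\le\lambda/2$.

For (b), take $\beta_1=2$ and $\beta_2=3$, so that (1) holds. There is a fixed counter machine for which halting on a given input is undecidable (Minsky, 1967). For this machine fix $\Phi$, the game, $\tilde s$ and $\lambda$.

Elements of $\Gamma$ are represented by pairs of integers, and their signs are found by comparing powers of 2 and 3. From a machine input we can therefore compute a suitable $j_0$, the point $w_0$, the initial position and the table (3). Multiplication by a common factor makes its entries integers of the form $2^a3^b$. The algorithm stops on this table exactly when the machine halts. Q.E.D.

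## Tables on which the algorithm stops

Near nondegenerate independence, the optimality asserted in Levin's conjecture holds in the limit. Finite termination holds whenever the hypothesis of Theorem 1(a) fails.

**Theorem 2.** *Let $(r,s)$ be nondegenerate, let $\mathcal N$ be as in Lemma 1, and let $P\in\mathcal N$. Use any list.*

*(a) The maximum rank one underapproximation $RS'$ is unique. Every run either stops at it or converges to it geometrically.*

*(b) If $P$ is over $\Gamma$ and $\alpha$ is rational or Liouville, every run stops.*

*Proof.* We begin by comparing two states.

**Lemma 7.** *Let $(x,y)$ and $(x^*,y^*)$ be states, and suppose every set is rejected at the second. Put $\delta=y^*-y$. If $B$ is a nonempty proper set with $\min_B\delta>\max_{B^c}\delta$, then $B$ is accepted at the first state.*

*Proof.* Suppose row $i$ has an active cell $j\in B$ in the first state and an active cell $k\notin B$ in the second. Adding
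$$\ell_{ij}-y_j\le\ell_{ik}-y_k\qquad\text{and}\qquad\ell_{ik}-y_k^*\le\ell_{ij}-y_j^*$$
gives $\delta_j\le\delta_k$, which is false. So $A(B)$ and $A^*(B^c)$ are disjoint. By Lemma 1 and nondegeneracy,
$$r(A(B))\le1-r(A^*(B^c))<1-s(B^c)=s(B).$$
This proves the lemma.

Consider an infinite run, with step lengths $\mu_\nu$ and tail sums $D_\nu=\sum_{k\ge\nu}\mu_k$. These sums are finite by Lemma 1, since $\pi\le1$. So the iterates converge to a state $(x^*,y^*)$. Every set $B$ is rejected infinitely often, and eventually $A(B)\subseteq A^*(B)$. Hence every set is rejected at the limit. The same holds at the last state of a finite run, which we also denote by $(x^*,y^*)$.

Every underapproximation can be increased to a state, and the states form a compact set up to scale. So a maximum exists and is a state. If its $y$ differed from $y^*$ by a nonconstant vector, Lemma 7 would give a step that improves it. This proves uniqueness and the optimality of $(x^*,y^*)$.

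For the rate of an infinite run, let $d$ be the spread of $\delta=y^*-y^{(\nu)}$. In any state,
$$\pi=\Big(\sum_js_je^{y_j}\Big)\Big(\sum_ir_i\exp\min_j(\ell_{ij}-y_j)\Big).$$
Therefore $0<\gamma D_\nu\le\log(\pi^*/\pi^{(\nu)})\le d$.

Some $B$ satisfies $\min_B\delta-\max_{B^c}\delta\ge d/J$. A step of length $\mu$ reduces this gap by at most $\mu$. The set $B$ is rejected within the next $N=IK$ steps, and by Lemma 7 the gap must have closed by then. Thus
$$D_\nu-D_{\nu+N}\ge(\gamma/J)D_\nu\qquad\text{for every }\nu.\tag{7}$$
This completes (a).

For (b), suppose a run is infinite. Slacks do not depend on the reference vectors used in the logarithmic coordinates. We may therefore compute them with $\ell_{ij}=\log(p_{ij}p_{11}/p_{i1}p_{1j})\in\Gamma$, starting from $x$ equal to a column of $(\ell_{ij})$. Each new coordinate is a bounded integer combination of old coordinates and the $\ell_{ij}$. Measuring lengths in units of $\log\beta_1$, we obtain
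$$\mu_\nu=m_\nu+n_\nu\alpha,\qquad m_\nu,n_\nu\in\mathbb Z,\qquad |n_\nu|\le C^{\nu+1},$$
for some $C>1$. If $\alpha$ is rational, this contradicts $0<\mu_\nu\to0$.

Let $\alpha$ be Liouville. For each $q\ge2$, (7) supplies indices $\nu_0$ and $\nu_1\ge\nu_0+N$, both $O(\log q)$, such that
$$D_{\nu_0}<\frac1{2q},\qquad D_{\nu_1}<\frac{\gamma D_{\nu_0}}{JNC^{\nu_0+N}}.$$
Since $C^{\nu_1+1}=q^{O(1)}$, we can choose a reduced fraction $p/q$ for which $\varepsilon=|q\alpha-p|$ satisfies $C^{\nu_1+1}\varepsilon<\frac12$.

For $\nu_0\le\nu\le\nu_1$, the integer
$$qm_\nu+pn_\nu=q\mu_\nu-n_\nu(q\alpha-p)$$
has absolute value less than 1, so it vanishes. Thus $q$ divides $n_\nu$ and $\mu_\nu=|n_\nu|\varepsilon/q$. In particular, $\varepsilon\le\mu_\nu\le C^{\nu+1}\varepsilon$.

Now (7) gives $D_{\nu_0}\le(J/\gamma)NC^{\nu_0+N}\varepsilon$. Hence $D_{\nu_1}<\varepsilon\le\mu_{\nu_1}$, a contradiction. Q.E.D.

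**Remark 1.** Infinite runs on integer tables also occur when the subsets are listed by increasing size, with ties broken arbitrarily, or in reflected Gray code order.

To see this, replace each node of the game by a block of nodes joined by arcs in both directions. Divide its force generically within the block, so that no nonempty proper set has force zero. In the first run of Lemma 2, a set that splits a block is rejected by (2), whether or not it contains column 0. So it suffices that the unions of blocks and column 0 occur in binary order.

For the size order, give block $j$ exactly $2^j$ nodes. For the Gray code, use the blocks $\{2j-1,2j\}$. A union with indicators $\epsilon_0,\epsilon_1,\dots$ then has rank $\sum_j\epsilon_j4^j$. I have not determined whether some specially designed list guarantees termination.

**Remark 2.** The construction gives large values of $I$ and $J$, and I have not tried to minimize them. The failure concerns exact termination: by Theorem 2(a), the infinite runs above converge geometrically to the true maximum. Even so, Theorem 1(b) implies that no computable function of the counts bounds the number of steps on those integer tables for which the algorithm, with the binary list, does stop.
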